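# Can the Credibility of a Large STV Election Be Computed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a party-based election every voter casts the ranking, or *ticket*, of a party. The parameter MIN is the least number of voters who can overturn the predicted outcome by changing parties. We study MIN in large elections under the multi-seat single transferable vote (STV), with the Droop quota, exact weighted inclusive Gregory transfers and a fixed tie-breaking order. Let $N\cdot E$ be the election $E$ with all party sizes multiplied by $N$.

If every candidate heads some ticket and voters may join any parties, then $\mathrm{MIN}(N\cdot E)/N$ converges to an algebraic number computable from $E$. This covers the classical margin of victory with complete rankings. For arbitrary tickets, the finite values of $\inf_N \mathrm{MIN}(N\cdot E)/N$ are exactly the nonnegative upper semicomputable reals, and each of them occurs as a limit. In particular, the limit is not a computable number for some election. Deciding whether the infimum is positive is $\Sigma^0_2$-complete. The results for arbitrary tickets hold with one destination party and with many.

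## Introduction

An election forecast usually specifies vote shares. Its reader wants to know what fraction of the voters would have to change sides for it to be wrong.

Guo, Shrestha and Yang (2014) formalized this question for electorates divided into parties. All members of a party cast the same ranking, and a defector adopts the ranking of another party. Their parameter MIN counts the defections needed to falsify the prediction. They showed that it is easy to compute for scoring rules and NP-hard for Copeland and Maximin.

This model has been used in practice with a rule they did not consider. Under *group voting tickets*, used for the Australian Senate from 1984 to 2013, a voter marks a party and thereby casts that party's ranking in a multi-seat STV count. We study MIN for the exact-arithmetic version of STV used in the literature on margins. To express that only the shares are known, we multiply all party sizes by $N$ and define the *credibility rate*

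$$\kappa(E)=\inf_{N\ge1}\frac{\mathrm{MIN}(N\cdot E)}{N}.$$

If $E$ has $n$ voters, then $\kappa(E)/n$ is the fraction of defectors below which the prediction is safe at every scale.

One would expect large electorates to make the problem continuous, so that real optimization determines $\kappa(E)$. We prove that this is correct when every candidate heads some ticket and defectors may join several parties. In particular, it is correct when ballots can be replaced by arbitrary rankings, as in bribery.

For general tickets it fails as badly as possible. Inspecting $N=1,2,\dots$ gives a computable sequence of upper bounds that converges to $\kappa(E)$. Our main theorem says that this is the only restriction: every nonnegative real that can be approached from above in this way is a credibility rate. One election has rate $\pi$, and the rate of another encodes the halting problem. Even an oracle for the halting problem cannot decide whether a given prediction withstands some positive fraction of defectors.

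## Related Works

Perek et al. (2013) studied voters leaving one leading party. Guo, Shrestha and Yang (2014) allowed departures from all parties and distinguished their model from bribery (Faliszewski, Hemaspaandra and Hemaspaandra 2009). Their rules, with rational parameters, are described by linear inequalities in the party sizes. For such rules $N\mapsto\mathrm{MIN}(N\cdot E)$ is definable in Presburger arithmetic. It is therefore eventually linear on residue classes (Ginsburg and Spanier 1966), and a finite rate is rational and computable.

Manipulation and the margin of victory are NP-hard already for single-seat STV (Bartholdi and Orlin 1991; Xia 2012). For several seats, Blom, Stuckey and Teague (2019) expressed the margin through mixed-integer nonlinear programs, and Blom et al. (2025; 2026) improved the resulting algorithms. We use the counting rule of Blom et al. (2025, Algorithm 3). The nonlinearity we exploit is the one in their programs, namely the product of a weight and a transfer value. These works treat one finite election at a time.

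Koutecký et al. (2026) study bribery directly on a continuum of voters. For STV, Theorem 1 justifies such a passage to the limit, and Theorem 2 shows that party discipline can invalidate it.

The form of Theorem 2 is modeled on the theorem of Hochman and Meyerovitch (2010) that the same class of reals consists of the entropies of multidimensional shifts of finite type. We do not use their proof.

## Preliminaries

A *ticket system* consists of a set $\mathcal C$ of candidates with a priority order, a number $s$ of seats with $1\le s<|\mathcal C|$, and a list of parties. Each party has a ticket, which is a linear order on $\mathcal C$. An *election* assigns nonnegative integer sizes to the parties. With $n\ge1$ voters, the *Droop quota* is $q=\lfloor n/(s+1)\rfloor+1$.

During the count, each party has a weight and rests on a candidate. Initially its weight is its size and it rests on its first choice. A candidate's *tally* is the total weight resting on it. A candidate becomes *closed*, permanently, when its tally reaches $q$. It is *open* if it is neither closed nor eliminated, and *remaining* if it is neither seated nor eliminated. A round proceeds as follows.

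1. If some remaining candidate is closed, the one with the highest tally $T$ is seated. The weights of its parties are multiplied by $1-q/T$.
2. Otherwise, the remaining candidate with the lowest tally is eliminated.
3. The parties of the removed candidate move simultaneously, each to its most preferred open candidate.

Ties favor the candidate of higher priority. The count stops when $s$ candidates are seated or only $s$ are not eliminated. These $s$ candidates form the *committee*. Each closed candidate keeps weight $q$, and $(s+1)q>n$. Hence at most $s$ candidates close, and all of them win.

$\mathrm{MIN}(E)$ is the least number of voters whose switching changes the committee, or $\infty$ if this is impossible. In the *one-destination* model they all join the same party. In the *multiple-destination* model they may join any parties. We consider the following problem in both models.

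> **Large-Election Credibility**
> **Input:** An election $E$.
> **Question:** Is $\kappa(E)>0$?

A real $\theta$ is *upper semicomputable* if the set of rationals above $\theta$ is computably enumerable (c.e.). An *index* of a c.e. set is a program that enumerates it. Our proofs use these known results.

- **Tarski's theorem** (Tarski 1951). A real number that is first-order definable over the ordered field of reals is algebraic. It can be computed from its definition.
- **The MRDP theorem** (Matiyasevich 1993). From an index of a c.e. set $Z$ of pairs of positive integers, one can compute an integer polynomial $\Phi$ such that $(\mu,\nu)\in Z$ if and only if $\Phi(\mu,\nu,x)=0$ for some vector $x$ of positive integers.
- **The recursion theorem** (Soare 1987). If an index of a set $Z_t$ is computable from $t$, then some $t$ is itself an index of $Z_t$.
- **Finiteness** (Soare 1987). Deciding from an index whether a c.e. set is finite is $\Sigma^0_2$-complete.

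We also need one property of transfers.

**Claim 1.** *Fix a sequence of operations, each of which takes a prescribed set of parties, of total weight $T\ge q$, and multiplies their weights by $1-q/T$. At any time, the total weight of any set of parties is a function of the initial weights whose partial derivatives lie in $[0,1]$.*

*Proof.* The Jacobian of one operation is nonnegative. Its columns sum to 1, because the operation lowers the total weight by the constant $q$. Products of such matrices have both properties. ∎

| Tickets | Destinations | Finite values of $\kappa$ | Computation |
|---|---|---|---|
| Every candidate heads one | Multiple | Algebraic | The limit of $\mathrm{MIN}(N\cdot E)/N$ is computable |
| Arbitrary | One or multiple | All upper semicomputable $\theta\ge0$ | Deciding $\kappa>0$ is $\Sigma^0_2$-complete |

*Table 1: Summary of the results.*

**Remarks.** The numbers of candidates, seats and parties depend on the election, but not on $N$. All results concern the count defined above. Statutory counts that round weights or use other transfer values are not covered.

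## Computing MIN When Every Candidate Heads a Ticket

In this section we show that the continuous approach works if weight can be given directly to each candidate. Parties may be empty. Taking one party for every ranking therefore turns multiple-destination MIN into the classical margin of victory.

**Theorem 1.** *Suppose that every candidate is first on some ticket. In the multiple-destination model, $\mathrm{MIN}(N\cdot E)/N$ converges to an algebraic number that is computable from $E$. Moreover, $\kappa(E)$ is algebraic.*

*Proof.* The count makes sense for real sizes and a real quota. Consider a nonnegative real size vector of total $(s+1)q$, counted with quota $q$. Call it *decisive* for a committee $\mathcal K$ if all members of $\mathcal K$ close and, up to and including that moment, no tally equals $q$ and no round needs the priority order.

Decisiveness is invariant under scaling. By continuity, sufficiently close sizes and quotas produce the same rounds up to that moment.

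**Claim 2.** *If an election with size vector $w$ and Droop quota $q$ has committee $\mathcal K$, then some $x\ge w$ of total $(s+1)q$ is decisive for $\mathcal K$.*

*Proof.* Keep $q$ fixed. To *add weight to* a candidate means to enlarge a party that ranks it first. We add weight in three steps.

*Step 1: making all winners close.* Suppose the count ends with the elimination of a candidate $z$. For each winner $c$ not seated by then, let $T_c<q$ be its tally just before this elimination, and add $q-T_c$ to $c$.

Now $c$ closes on receiving its last positive transfer, or at the start if there is none. It is seated with surplus zero. Hence no positive weight changes its route, and the other candidates are removed in the same order until all winners are seated. The new total is $sq$ plus the tally of $z$, which is less than $(s+1)q$.

We may thus assume that all winners are seated, that some loser $z$ is never eliminated, and that the total is below $(s+1)q$.

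*Step 2: removing ties.* Call a maximal run of consecutive seatings with equal tallies a *block*. After a seating with tally $T$, every previously open candidate has tally below $q+(T-q)=T$. Two facts follow. All members of a block are closed when the block starts. A candidate tied with the one being seated belongs to the same block.

List the candidates in order of removal, reverse each block, and append the candidates that are never removed. Add $2^i\delta$ to the $i$-th candidate $c_i$, for a small $\delta>0$. Evaluate the tallies along the old sequence of rounds and routes.

Weight added to another candidate $c_j$ affects the tally of $c_i$ only if $c_j$ is removed while $c_i$ is open. By the first fact, this implies $j<i$. Claim 1 shows that, in every round, the tally of $c_i$ has increased by an amount in $[2^i\delta,2^{i+1}\delta)$.

Thus every tally equal to $q$ now exceeds $q$. A tie for elimination is resolved strictly against the candidate originally eliminated. By the second fact and the reversal of blocks, a tie for seating is resolved strictly for the candidate originally seated. For small $\delta$ all strict inequalities persist, including the bound on the total. So the old rounds are the actual rounds, and they involve no ties.

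*Step 3: reaching the total.* Add weight to $z$ until the total is $(s+1)q$. Along the same rounds, the winners account for more than $sq$ when the last of them closes. Hence $z$ stays below $q$ up to that moment. Raising $z$ affects no elimination, so the resulting vector is decisive for $\mathcal K$. ∎

Let $E$ have size vector $w$ and $n$ voters. Counting $N\cdot E$ amounts to counting $w$ with a quota that tends to $n/(s+1)$ from above. The outcome is a semialgebraic function of this quota. So for all large $N$ it is one committee $\mathcal K$, which can be found by Tarski's procedure.

Let $\Omega$ be the set of vectors of total $n$ that are decisive for a committee other than $\mathcal K$. Put

$$\gamma=\inf_{x\in\Omega}\tfrac12\|x-w\|_1 .$$

Moving all voters to a party headed by a loser changes the committee, so $\Omega\neq\emptyset$ by Claim 2. There are finitely many possible sequences of rounds and closings, each described by rational inequalities. Tarski's theorem shows that $\gamma$ is algebraic and computable.

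For $x\in\Omega$, round $Nx$ to an integer vector of total $Nn$. For large $N$, its committee differs from $\mathcal K$. Hence $\limsup_N\mathrm{MIN}(N\cdot E)/N\le\gamma$.

Conversely, let $N$ be large and suppose that $k$ switches change the committee of $N\cdot E$. Claim 2 makes the resulting vector decisive by adding weight $(s+1)q-Nn\le s+1$. Scaling back to total $Nn$ removes the same amount. Thus $N\gamma\le k+s+1$, which proves convergence.

Finally, the infimum of a convergent sequence of rationals is its limit or one of its terms. So $\kappa(E)$ is algebraic. ∎

## Computing MIN for Arbitrary Tickets

In this section we prove our main results. Both hold in the one-destination model and in the multiple-destination model.

**Theorem 2.** *A real $\theta\ge0$ equals $\kappa(E)$ for some STV election $E$ if and only if $\theta$ is upper semicomputable. In that case $E$ can be chosen so that $\mathrm{MIN}(N\cdot E)/N$ converges to $\theta$.*

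For example, the sum of $4^{-t}$ over all programs $t$ that do not halt is upper semicomputable but not computable.

**Theorem 3.** *Large-Election Credibility is $\Sigma^0_2$-complete.*

The two theorems share a construction. Claim 3 makes an STV count carry out a list of comparisons. Claim 4 uses these comparisons to check arithmetic conditions on the numbers of defectors. Claim 5 makes the required number of defectors depend on the solutions of a Diophantine equation.

### Making the count perform tests

A *program* consists of a set of *data parties* and a sequence of $L$ *tests*. Test $i$ is a pair $(S_i,S_i')$ of disjoint sets of data parties, and may be declared *strict*. Two data parties $F'$ and $G'$ are the *outputs*. They belong to none of the sets $S_i$.

Fix an integer $W\ge300L^2$, and let $s=3W^2-1$. For each test we create eight *test candidates* $a_1,\dots,a_4,b_1,\dots,b_4$. We add dummies $d_1,\dots,d_\ell$, where $\ell=s-8L-1$, and three candidates $p,y,z$. There are $s+2$ candidates, so exactly two lose.

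Each test has four parties of its own: two *engines* $A,B$ and two *markers* $\alpha,\beta$. There are also a party $P$ and a *reserve* $R$. The tickets begin as follows.

| Party | Beginning of the ticket |
|---|---|
| $A$ | $a_1\succ b_2\succ a_2\succ a_3\succ a_4$ |
| $B$ | $b_1\succ b_2\succ a_3\succ b_3\succ a_4\succ b_4$ |
| $\alpha$ | $a_1\succ a_2\succ a_3\succ a_4\succ p$ |
| $\beta$ | $b_1\succ b_2\succ b_3\succ b_4\succ p$ |
| Data party | For $i=1,\dots,L$: $a_3$ of test $i$ if it is in $S_i$, and $b_3$ of test $i$ if it is in $S_i'$ |
| $P$ | $p$ |
| $R$ | Empty |

The ticket of $G'$ continues with $z$. That of $F'$ continues with $y\succ d_1\succ\dots\succ d_\ell\succ z$. Every other ticket continues with $d_1\succ\dots\succ d_\ell$, followed by $p$ if it is not yet listed. All tickets are then completed arbitrarily.

Within a test, $b_1$ has priority over $a_1$, and $a_2$ over $b_2$. Candidate $a_3$ has priority over $b_3$ exactly when the test is not strict. Finally, $p$ has priority over $z$.

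We use $(s+1)Q$ voters for an integer $Q$, so $q=Q+1$. From now on, weights are measured in units of $q$, and the name of a party also denotes its weight. The total weight is $s+1-r$, where

$$r=3W^2/q .$$

Put

$$W_i=W+10(L+1-i),\qquad P_0=1-\frac{2L}{W}\Bigl(1-\frac4W\Bigr)-\frac1{2W^2}.$$

Initial weights are *admissible* if the following hold.

- Both engines of test $i$ are within $1/5$ of $W_i$.
- Every marker is within $W^{-3}$ of $1/W$, and $P$ is within $W^{-3}$ of $P_0$.
- Every $S_i$ weighs at most 2, and every $S_i'$ at most $1-2/W$.
- $F'\le1/10$, $\;9/10\le G'\le1-2/W$, and $r\le W^{-3}$.

The *ideal run* processes the tests in order. For a test, let $H=A+\alpha-2$ and $H'=B+\beta-2$, computed from initial weights. Let $\sigma,\sigma'$ be the current weights of its two sets. The test *passes* if

$$H=H'\qquad\text{and}\qquad 1>\sigma\ge\sigma',$$

with $\sigma>\sigma'$ required for a strict test. Whether or not it passes, weights in the first set are multiplied by $1-1/(H+\sigma)$ and weights in the second by $1-1/(H'+\sigma')$. Claim 1 applies to the ideal run, since $H$ and $H'$ are the weights of an engine and its marker after two seatings.

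Let $Y$ be the value of $F'+G'$ at the end of the ideal run.

**Claim 3.** *Suppose the initial weights are admissible.*

1. *If some test fails, then $y$ and $z$ lose.*
2. *Suppose all tests pass and $Y<1$. If $Y>1-r/2$, then $y$ and $p$ lose. Otherwise $y$ and $z$ lose.*

*Proof.* We show that a failed test makes a marker skip a candidate, and that the weight it saves elects $p$.

*General facts.* A seating uses one unit of weight. So an engine of test $i$ weighs more than $W_i-6>W$ while it rests on that test's candidates.

As long as some test candidate is open, an engine listing it has not passed it. That engine rests on a closed test candidate, so no elimination occurs. Moreover $d_\ell$ is open, since $\ell+W>s+1$. Thus $y$ and $z$ hold at most $F'$ and $G'$, and no party has reached the arbitrary part of its ticket. In particular, all test candidates are seated before any elimination.

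By admissibility, no test candidate other than $a_3$ can close without an engine. Also $\alpha$ waits on $a_2$ until $A$ arrives, so these two reach or skip $a_3$ together. Consequently, whenever a marker or an output helps to seat a test candidate, the tally is at least $W$.

*One test.* While an engine of test $i$ rests on its test candidates, it outweighs every candidate of a later test. So the tests run in order. Seatings of dummies or of $p$ in between do not affect them.

Assume that all earlier tests passed and changed the data as in the ideal run. When the present test starts, its second set rests on $b_3$. Its first set rests on $a_3$ if $\sigma<1$, and $a_3$ is already closed if $\sigma\ge1$. The tallies of $a_1,b_1$ are $H+2,H'+2$, and $|H-H'|<1$. The count continues as follows.

1. If $H>H'$, then $a_1$ is seated first. Engine $A$ closes $b_2$, so $\beta$ will skip it. Otherwise $b_1$ is seated first, and $B,\beta$ close $b_2$ with tally $H'+1<H+2$. Then $a_1$ is seated, and $A,\alpha$ move to $a_2$, giving it tally $H+1$.

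2. If $H<H'$, then $b_2$ is seated before $a_2$. After $B$ moves, $a_3$ is closed, so $\alpha$ will skip it. It also skips $a_3$ if $\sigma\ge1$. Otherwise $H=H'$ and $a_2$ is seated first, giving $a_3$ tally $H+\sigma<H+1$. Then $b_2$ is seated, giving $b_3$ tally $H+\sigma'$.

3. If the comparison of $\sigma$ with $\sigma'$ fails, then $b_3$ is seated first. Engine $B$ closes $a_4$, so $\alpha$ will skip it. Otherwise $a_3$ is seated first, and $A,\alpha$ close $a_4$ with tally below $H$. Then $b_3$ is seated, and $B,\beta$ move to $b_4$. Finally $a_4$ and $b_4$ are seated.

So a passing test changes the data as in the ideal run, and each of its markers takes part in four seatings. At the first failing test, some marker takes part in at most three.

*The tally of $p$.* If a test fails, then after the tests $P$ and the markers have enough weight to give $p$ at least

$$P_0+\frac{2L}{W}\Bigl(1-\frac4W\Bigr)+\frac1{W^2}-\frac{2L+1}{W^3}>1 .$$

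Hence $p$ closes before any elimination.

If all tests pass, each marker keeps at most the fraction

$$\Bigl(1-\frac1{W+12L}\Bigr)^4\le1-\frac4W+\frac{54L}{W^2}$$

of its weight. Until all dummies are closed, $p$ therefore holds at most

$$1-\frac1{2W^2}+\frac{111L^2}{W^3}\le1-r .$$

*The last rounds.* Until all other candidates are closed, $y$ and $z$ hold only outputs. If the count ends without an elimination, they are therefore the losers. The winners then keep $s$ units, so the outputs weigh at most $1-r$. This agrees with both statements.

Otherwise consider the first elimination, with $j$ seats unfilled. Candidate $y$ holds at most $0.1$, and $z$ holds between $0.8$ and $1$. The other $j$ remaining candidates share at least $j-0.1-r$, and each holds less than 1. So each holds more than $0.8$, and $y$ is eliminated. Only the first open dummy can hold weight, so at most one dummy remains.

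If a test failed, then $p$ is seated and exactly one dummy remains. It receives $F'$ and reaches $2-r-G'>1$. Thus $z$ loses.

Suppose all tests passed and $Y<1$. If a dummy remained, then $p$ would remain too, and the dummy would hold at least $(3-r)-(1-r)-Y>1$. This is impossible. Hence $F'$ moves to $z$, which then holds $Y$, while $p$ holds $2-r-Y$. Candidate $p$ is eliminated exactly when $Y>1-r/2$. ∎

### Making the defectors solve a system

A *dial system* has positive integer unknowns $x_i$ and real unknowns $\rho_j$, called *dials*. It consists of finitely many constraints of the forms

$$U(x)=0\qquad\text{and}\qquad \rho_jV(x)\ge U(x),$$

where $U,V$ are affine forms with integer coefficients. Negating both forms gives the reverse inequality.

**Claim 4.** *From a dial system one can compute a ticket system with $s$ seats, a positive rational vector $w^*$ of total $s+1$, and an integer $C\ge2(s+1)$ with the following properties. Let $Q\ge C$ be an integer such that $Qw^*$ is integral, and consider the election with sizes $Qw^*$.*

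*(a) If $k\le Q/C$ switches change the committee, then the system has a solution with all $x_i\le2k$ and all $\rho_j\le(k+s+1)/Q$.*

*(b) Let $x$ have positive integer entries at most $X$. Let $t_j\ge CX/Q$ be such that $(x,\rho)$ is a solution whenever $t_j\le\rho_j\le t_j+1/Q$ for all $j$. If $k=CX+Q\sum_jt_j$ is at most $Q/C$, then at most $k$ switches to one party change the committee.*

*Proof.* Let $W$ be a sufficiently large perfect square. We build a program in four stages. The first has $O(\log W)$ tests, and the others have a number of tests independent of $W$. Thus $W\ge300L^2$ can be ensured.

Each dial $j$ will have its own test $i$ in Stage 3, and we put $\tau_j=W_i-2$. This integer does not depend on the length of Stage 1, because $W_i$ is determined by the distance from the end of the program.

We use integer variables called *registers*. There is one for each $x_i$, and one called $u$, which is intended to equal 1. Multiply every constant term in the system by $u$. Add a register $g=W^2u$ and, for each inequality $\rho_jV\ge U$, two registers

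$$e=\tau_jV-U,\qquad f=(\tau_j-1)V-U .$$

These definitions and the equations of the system are homogeneous linear equations with coefficients $O(W^2)$. By copying, doubling and adding, we rewrite them as $O(\log W)$ equations with coefficients in $\{0,1,-1\}$, using $O(\log W)$ auxiliary registers. Every register is then defined as an integer linear form in $x$ and $u$.

A register $v$ is represented by data parties $v^+,v^-$, and its value is the difference of their sizes. Each of these two parties also has a *twin*. In describing when tests pass, we leave implicit the requirement $H=H'$, and also $\sigma<1$ for sets that will have small weight.

*Stage 1: linear equations.* For a partition $(S,S')$ of all register parties, including twins, run the tests $(S,S')$ and $(S',S)$. The function $\sigma\mapsto\sigma(1-1/(H+\sigma))$ is strictly increasing. So both tests pass exactly when the two sets have equal weight. They then multiply all register parties by a common factor.

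Apply this to the partition into originals and twins, and to each partition obtained from it by exchanging one party with its twin. This checks that every party has the size of its twin.

Each register equation says that two disjoint sets of originals have equal total size. To check it, put one set with its twins in $S$ and the other with its twins in $S'$. Split every other pair of twins between $S$ and $S'$.

If Stage 1 passes, it multiplies all register parties by one factor $\Lambda$. It has at least four tests, each with a factor between $1-1/W$ and $1-1/(2W)$. Hence

$$3/4\le\Lambda\le1-1/W .$$

*Stage 2: positivity.* For $v=u$ and for each $v=x_i$, run the strict test $(\{v^+\},\{v^-\})$. This checks that $v\ge1$.

*Stage 3: dials.* For dial $j$, create a data party $D_j$. Run a test $(S,\emptyset)$, where $S$ consists of $D_j$ and the parties $e^+,e^-$ of all inequalities involving this dial. Define

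$$\rho_j=\tau_j-(H+\sigma)$$

from this test. It multiplies the parties in $S$ by $\lambda=1-1/(\tau_j-\rho_j)$. For each of these inequalities, now run the test $(\{f^+,e^-\},\{f^-,e^+\})$. It checks $f\ge\lambda e$. Since

$$f-\lambda e=\frac{\rho_jV-U}{\tau_j-\rho_j}$$

and the denominator is positive, it checks precisely that $\rho_jV\ge U$.

*Stage 4: the unit.* Create data parties $F,F',G,G',M,M'$, with outputs $F',G'$. Run the tests

$$(\{G\},\{G'\}),\quad(\{F,M\},\{F',M'\}),\quad(\{M',g^-\},\{M,g^+\}),\quad(\{G,F\},\emptyset).$$

Suppose all tests of the program pass, and consider the weights after the second of these four. By monotonicity, the first two give $G\ge G'$ and $F-F'\ge M'-M$. The third gives $M'-M\ge\Lambda W^2u/q$. The fourth gives $G+F<1$. Therefore

$$Y<1-\Lambda ur/3. \tag{1}$$

*The initial sizes.* Put $\omega=W^{-1/2}$. In $w^*$, give weight $\omega$ to all register parties, to each $D_j$, and to $F,F',M,M'$. Give each marker weight $1/W$, and give $P$ weight $P_0$. The two engines of test $i$ receive equal weights. These are $W_i$, with the following exceptions, defined from the ideal run on $w^*$.

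- In the test of dial $j$, choose the engines so that $H+\sigma=\tau_j$.
- In the test $(\{G\},\{G'\})$, choose them so that $H+\sigma=W_i-1$. Here we set
$$G=G'=\frac{1-\varphi}{1-1/(W_i-1)},$$
where $\varphi$ is the weight of $F$ after its first test.

The reserve receives the rest of the total $3W^2$. This is positive, since the other parties weigh $O(W\log W)$ together.

In the ideal run on $w^*$, all dials are zero, $G+F=1$ at the last test, and $Y=1$. Initially $G'=1-\omega+O(1/W)$, every engine is within $O(\omega)$ of its $W_i$, and the data other than $G,G'$ weigh $O(\omega\log W)$. So for large $W$, all weights within $W^{-3}$ of $w^*$ in every coordinate are admissible, provided $r\le W^{-3}$. A suitable $W$ can be found by search.

Take $C\ge6W^5$. After $k\le Q/C$ switches from $Qw^*$, each weight differs from its value in $w^*$ by at most $(k+s+1)/q\le W^{-3}$. Also $r\le W^{-3}$, so Claim 3 applies. The sum of all shortfalls relative to $w^*$ is at most $(k+s+1)/q$. Claim 1 therefore gives

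$$\rho_j\le(k+s+1)/q. \tag{2}$$

Without any switches $u=0$, so a test fails. The prediction is thus that $y$ and $z$ lose.

*Proof of (a).* If the committee changes, then all tests pass. Thus $u\ge1$, and (1) gives $Y<1$. Claim 3 now requires $Y>1-r/2$. Together with (1), this gives $\Lambda u<3/2$, and hence $u=1$. So $(x,\rho)$ solves the original system. A switch changes a register by at most 2, and (2) bounds the dials.

*Proof of (b).* All defectors will join $R$. Give the registers the values determined by $x$ and $u=1$. For a positive value, remove that many voters from $v^-$ and from its twin. For a negative value, use $v^+$ and its twin. Also remove $W^2$ voters from each of $F'$ and $M$.

This takes at most $C_0X$ switches, for a computable constant $C_0$. Choose $C$ to exceed $C_0+s+1$ plus twice the number of dials. By Claim 1 and (2), we now have $0\le\rho_j\le t_j$.

Removing one voter from $D_j$ raises $\rho_j$ by exactly $1/q$ and affects no other dial. So at most $qt_j+1\le Qt_j+2$ removals put $\rho_j$ into $[t_j,t_j+1/Q]$. In total we use at most $k$ switches. Engines and markers are untouched, so $H=H'$ in every test, and Stages 1–3 pass.

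The first two tests of Stage 4 pass with equality. The second multiplies $M'-M=W^2/q$ by a factor of at least $1-1/W\ge\Lambda$, so the third passes. Every party except $R$ starts with less weight than in $w^*$, since $q>Q$. Hence $G+F<1$, and the fourth passes.

Finally, $Y$ depends only on $F',G',M'$, two engines and two markers. Their shortfalls relative to $w^*$ sum to at most $(W^2+4W+5)/q$. By Claim 1,

$$Y\ge1-\frac{W^2+4W+5}{q}>1-\frac r2 .$$

By (1) and Claim 3, $p$ loses its seat to $z$. ∎

### Setting the number of defectors

**Claim 5.** *From an index of a c.e. set $Z$ of pairs of positive integers one can compute a ticket system, a vector $w^*$ and a constant $C$, as in Claim 4, with the following property. Suppose that $Z=\{(\mu,\nu):\mu/\nu>\eta\}$ for a real $\eta\ge0$. Then, in both models and for all $Q$ allowed in Claim 4,*

$$\mathrm{MIN}(Qw^*)\ge Q\min\{\eta,1/C\}.$$

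*If $\eta<1/C$, then $\mathrm{MIN}(Qw^*)/Q$ tends to $\eta$ as $Q$ grows.*

*Proof.* Apply the MRDP theorem and introduce an unknown for each intermediate product. This describes $Z$ by linear equations and equations $xx'=x''$ over the positive integers.

Add an unknown $K$. Replace each product equation by

$$J_1-J_2=x'',\qquad J_1=(K+x)x',\qquad J_2=Kx',$$

with new unknowns $J_1,J_2$. Express each condition $J=K'x'$, where $K'$ is $K$ or $K+x$, by two new dials:

$$\rho K'\ge1,\quad \rho(2J-1)\le2x',\qquad \rho'K'\le1,\quad \rho'(2J+1)\ge2x' .$$

These imply $2J-1\le2K'x'\le2J+1$, and hence $J=K'x'$. Conversely, if $J=K'x'$, they hold exactly when

$$\frac1{K'+1/(2x')}\le\rho'\le\frac1{K'}\le\rho\le\frac1{K'-1/(2x')}. \tag{3}$$

Add one last dial with the constraint $\rho_0\nu\ge\mu+1$, and apply Claim 4 to this system.

*Lower bound.* Suppose that $k\le Q/C$ switches change the committee. Claim 4(a) yields $(\mu,\nu)\in Z$ with

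$$\frac{\mu+1}{\nu}\le\frac{k+s+1}{Q}\qquad\text{and}\qquad\nu\le2k .$$

Since $Q/\nu\ge C/2\ge s+1$, we obtain $k\ge Q\mu/\nu>Q\eta$.

*Upper bound.* Let $\eta<\eta'<1/C$. Fix $(\mu,\nu)\in Z$ with $(\mu+1)/\nu<\eta'$, together with a solution of its Diophantine system. Put $K=\lfloor Q^{1/3}\rfloor$.

As $Q$ grows, all integer unknowns are bounded by some $X=O(Q^{1/3})$. The intervals in (3) have endpoints $\Theta(Q^{-1/3})$ and lengths $\Theta(Q^{-2/3})$. For large $Q$, they lie above $CX/Q$ and are longer than $1/Q$.

Apply Claim 4(b) with their left endpoints and with $t_0=(\mu+1)/\nu$. For all large $Q$, at most $\eta'Q+O(Q^{2/3})$ switches to one party change the committee. Letting $\eta'$ decrease to $\eta$ completes the proof. ∎

*Proof of Theorem 2.*

$(\Rightarrow)$ Each value $\mathrm{MIN}(N\cdot E)$ can be found by exhaustive search. A rational exceeds $\kappa(E)$ exactly when it exceeds some $\mathrm{MIN}(N\cdot E)/N$. So these rationals form a c.e. set.

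$(\Leftarrow)$ Let $\theta\ge0$ be upper semicomputable, and fix an integer $h>\theta$. For any index $t$, Claim 5 computes a vector $w^*_t$ and a constant $C_t$. Let $Q_t$ be $hC_t$ times the least common denominator of $w^*_t$. An index of

$$Z_t=\{(\mu,\nu):\mu/\nu>\theta/Q_t\}$$

is computable from $t$. By the recursion theorem, choose $t$ to be an index of $Z_t$.

Let $E$ have sizes $Q_tw^*_t$. Claim 5 applies with $\eta=\theta/Q_t<1/C_t$ and $Q=NQ_t$. It gives $\mathrm{MIN}(N\cdot E)\ge N\theta$ for every $N$, and $\mathrm{MIN}(N\cdot E)/N\to\theta$. Thus $\kappa(E)=\theta$. ∎

*Proof of Theorem 3.* We have $\kappa(E)>0$ exactly when some positive integer $j$ satisfies $\mathrm{MIN}(N\cdot E)\ge N/j$ for all $N$. So the problem is in $\Sigma^0_2$.

For hardness, take a c.e. set $I$. Put $\eta=1/(1+|I|)$, with $\eta=0$ if $I$ is infinite. An enumeration of $I$ yields an enumeration of $\{(\mu,\nu):\mu/\nu>\eta\}$. Apply Claim 5 and let $E$ have sizes $Qw^*$ for the least allowed $Q$.

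If $I$ is finite, then $\kappa(E)\ge Q\min\{\eta,1/C\}>0$. If $I$ is infinite, then $\mathrm{MIN}(N\cdot E)/N\to0$. ∎

## Conclusion

We characterized the credibility rates of party-based STV elections with exact transfers. When every candidate heads a ticket and defectors may join any parties, the limit is given by real optimization. With general tickets, every nonnegative upper semicomputable rate occurs, and positivity of the rate is $\Sigma^0_2$-complete. Restricting defectors to existing tickets can thus turn an algebraic limiting margin into an uncomputable one.

The construction is a worst-case one. It uses many seats, exact ties resolved by the priority order, and the "+1" in the Droop quota, which forces $u=1$. We do not know how few seats suffice, whether ties can be avoided, or whether uncomputability survives rounding tallies to whole votes. The corresponding characterization for MAX, the largest number of defections that preserves the prediction, also remains open.
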